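# A short convergence proof for the inertial Tseng method, with a stepsize correction on nonflat Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass and Oyewole stated a convergence theorem for an inertial viscosity Tseng method for pseudomonotone variational inequalities and fixed point problems on finite-dimensional Hadamard manifolds. We show that their statement holds on a given manifold if and only if that manifold is flat, so it cannot be proved in its published generality. We give one short argument that proves it unchanged on flat manifolds, and proves the same conclusion on every finite-dimensional Hadamard manifold once the stepsize is capped. The cap uses local curvature bounds but no Lipschitz constant, and on nonflat manifolds it forces the stepsizes to zero. An example in the hyperbolic plane shows that stepsizes with a positive limit cannot work in general.

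*2020 Mathematics Subject Classification.* 47H09, 47J25, 49J40, 65K15.

*Key words and phrases.* Variational inequality; Tseng's method; viscosity approximation; Hadamard manifold; curvature.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a finite-dimensional Hadamard manifold $\mathbb M$, let $F$ be a vector field, and write $\log_x=\exp_x^{-1}$. The variational inequality problem, formulated in this setting by Németh [15], asks for $p\in C$ with

$$\langle F(p),\log_p x\rangle\ge0\qquad\forall x\in C.\tag{1.1}$$

Its solution set is denoted by $VI(C,F)$.

In linear spaces, Korpelevich's extragradient method [9] solves monotone Lipschitz problems with two projections per iteration, and Tseng's method [20] needs only one. Tseng's step is often combined with Polyak's inertia [16] and Moudafi's viscosity term [14]; see Uzor *et al.* [21] for a Hilbert space scheme of this kind. Manifold versions of Tseng's method were proposed by Chen *et al.* [3] and Khammahawong *et al.* [7, 8].

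Abass and Oyewole [1] put these ingredients together on Hadamard manifolds. They take $F$ pseudomonotone and Lipschitz, $T$ nonexpansive, and $f$ a contraction. Their Theorem 3.1 asserts convergence to the point $p=P_\Omega f(p)$ of $\Omega=\operatorname{Fix}(T)\cap VI(C,F)$, assumed nonempty.

**That theorem is false on every nonflat Hadamard manifold.** The proof of [1, Lemma 3.2] starts from the identity

$$\log_y q=\log_y w+P_{y,w}\log_w q,\tag{1.2}$$

which fails in the presence of curvature. Its failure is known: see Díaz *et al.* [4], and the related estimates of Karcher [6] and Sun *et al.* [19, Lemma 3]. Kristály *et al.* [10] showed that several other identities used in the literature force flatness. Extragradient methods that account for curvature are analyzed in [5, 23], for monotone problems and without a viscosity term. We know of no earlier counterexample to the theorem of [1], and of no other proof of it.

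Our contributions are the following.

(i) We prove the theorem of [1], with its algorithm unchanged, on flat manifolds. These include the manifold of both numerical examples in [1].

(ii) The same proof gives the same conclusion on every finite-dimensional Hadamard manifold if the stepsize is capped (Theorem 3.1). No hypothesis on $C$, $F$, $T$ or $f$ is added, and the curvature need not be bounded below globally.

(iii) Without the cap, the theorem fails on every nonflat manifold, even for compact $C$ and strongly monotone $F$ (Example 4.1). In the hyperbolic plane, one fixed problem defeats all stepsizes with a positive limit (Example 4.2).

The simplification is that a single inequality, (3.11), gives both boundedness and convergence. We construct no comparison triangles and use no auxiliary lemma on real sequences. We keep the idea of Maingé [13] and Saejung and Yotkaew [17] of examining only the indices where the distance to $p$ fails to decrease enough, but apply it directly. We also prove that $\Omega$ is convex, which [1] uses without proof. For the flat case, Proposition 2.2, Lemma 2.1 and the second half of the proof of Lemma 3.3 can be skipped, since all curvature errors vanish.

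## 2. Preliminaries

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold. Its balls are convex and its closed bounded sets are compact. It is *flat* if its curvature vanishes identically. We write $P_{y,x}$ for parallel transport along the geodesic from $x$ to $y$, and $(1-t)x\oplus ty=\exp_x(t\log_xy)$.

**Definition 2.1.** A vector field $F$ is *pseudomonotone* on a set if, for all $x,y$ in that set,

$$\langle F(x),\log_xy\rangle\ge0\ \Longrightarrow\ \langle F(y),\log_yx\rangle\le0.$$

It is *$L$-Lipschitz* there if $\|P_{y,x}F(x)-F(y)\|\le L\,d(x,y)$.

The next two propositions are textbook facts.

**Proposition 2.1** ([2, 18]). *For $x,y,z\in\mathbb M$ and $t\in[0,1]$,*

$$\|\log_xy-\log_xz\|\le d(y,z),\tag{2.1}$$

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y).\tag{2.2}$$

*The nearest point projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and a point $y\in K$ equals $P_Kq$ if and only if*

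$$\langle\log_yq,\log_yx\rangle\le0\qquad\forall x\in K.\tag{2.3}$$

The gradient of $\frac12d^2(\cdot,q)$ at $x$ is $-\log_xq$. Let $H_q(x)$ denote its Hessian operator.

**Proposition 2.2** (Hessian comparison; see [11, Chapter 11]). *The operator $H_q(x)$ is symmetric and fixes $\log_xq$. If $x$ and $q$ lie in an open ball with sectional curvature at least $-\kappa$, then*

$$I\le H_q(x)\le\bigl(1+\kappa\,d^2(x,q)\bigr)I.\tag{2.4}$$

Here the usual upper bound has been weakened by $s\coth s\le1+s^2$. Part (i) of the next lemma is a weak form of [22, Lemma 5]. Part (ii) bounds the error in (1.2), in the spirit of [4, 6, 19].

**Lemma 2.1.** *Let $p,q,w,y,z$ lie in an open ball of radius $R$ with sectional curvature at least $-\kappa$. Put $r=d(w,y)$ and $h=d(w,q)$. Then*

(i) $d^2(z,p)\le\|\log_yz-\log_yp\|^2+4\kappa R^2d^2(y,z)$;

(ii) $\|\log_yq-\log_yw-P_{y,w}\log_wq\|\le\kappa\,rh(r+h)$.

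*Proof.* Part (i) is Taylor's formula for $d^2(\cdot,p)$ along the geodesic from $y$ to $z$, on which $H_p\le(1+4\kappa R^2)I$.

For (ii), let $\gamma:[0,1]\to\mathbb M$ be the geodesic from $w$ to $y$, and set

$$X(t)=\log_{\gamma(t)}q-\log_{\gamma(t)}w=\log_{\gamma(t)}q+t\gamma'(t).$$

The vector to be estimated is $X(1)-P_{y,w}X(0)$, and the covariant derivative of $X$ is $X'=(I-H_q)\gamma'$. Let $\ell=d(\gamma(t),q)\le r+h$, and let $\vartheta$ be the angle between $\gamma'$ and $\log_\gamma q$. (If either vector vanishes, then $X'=0$.) The component of $X$ orthogonal to $\gamma'$ has length $\ell\sin\vartheta$, so $\ell\sin\vartheta\le\|X\|\le h$ by (2.1). Since $I-H_q$ annihilates $\log_\gamma q$, (2.4) gives

$$\|X'\|\le\kappa\ell^2r\sin\vartheta\le\kappa\,rh(r+h).$$

Integrate over $[0,1]$. ∎

## 3. Main result

**Assumption 3.1.**

- (B1) $C$ is nonempty, closed and convex, and $C\subset D\subset\mathbb M$.
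- (B2) $f:D\to\mathbb M$ is a contraction with constant $k\in(0,1)$, and $T:D\to\mathbb M$ is nonexpansive.
- (B3) $F$ is an $L$-Lipschitz vector field on $D$ that is pseudomonotone on $C$.
- (B4) $\Omega=\operatorname{Fix}(T)\cap VI(C,F)$ is nonempty.

**Assumption 3.2.**

- (D1) $\epsilon_n>0$ and $\epsilon_n/\beta_n\to0$.
- (D2) $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.
- (D3) $\delta_n\in(0,1)$ and $0<\liminf\delta_n\le\limsup\delta_n<1$.
- (D4) $\eta_n\ge0$ and $\sum\eta_n<\infty$.

**Algorithm 3.1.**

**Initialization.** Take $\alpha_1>0$, $\mu,\theta\in(0,1)$ and $x_0,x_1\in C$. If $\mathbb M$ is flat, let $\kappa\equiv0$. Otherwise, take a positive nondecreasing function $\kappa$ on $[1,\infty)$ such that the sectional curvature is at least $-\kappa(R)$ on the ball $B(x_1,R)$. Such a function exists by compactness.

**Step 1.** Take $\theta_n\in[0,\theta]$ with $\theta_nd(x_n,x_{n-1})\le\epsilon_n$, and set

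$$w_n=\exp_{x_n}(-\theta_n\log_{x_n}x_{n-1}).$$

**Step 2.** With $\rho_n=d(w_n,x_1)+\alpha_n\|F(w_n)\|$ and $R_n=1+3\rho_n$, set

$$\lambda_n=\min\left\{\alpha_n,\ \frac{\beta_n^{1/3}}{R_n^3\,\kappa(R_n)}\right\}.\tag{3.1}$$

**Step 3.** Set

$$y_n=P_C\exp_{w_n}(-\lambda_nF(w_n)),\qquad z_n=\exp_{y_n}\lambda_n\bigl(P_{y_n,w_n}F(w_n)-F(y_n)\bigr).\tag{3.2}$$

**Step 4.** Set

$$u_n=\delta_nz_n\oplus(1-\delta_n)Tz_n,\qquad x_{n+1}=\beta_nf(x_n)\oplus(1-\beta_n)u_n,\tag{3.3}$$

$$\alpha_{n+1}=\min\left\{\alpha_n+\eta_n,\ \frac{\mu\,d(w_n,y_n)}{\|P_{y_n,w_n}F(w_n)-F(y_n)\|}\right\}.\tag{3.4}$$

A fraction with zero denominator is read as $+\infty$.

*Remark 3.1.* Replacing (3.1) by $\lambda_n=\alpha_n$ gives the algorithm of [1], which we call the *uncapped algorithm*. On a flat manifold the two coincide. The rule (3.4) is of the type used by Liu and Yang [12]. We omit the stopping test of [1] and study infinite sequences.

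*Remark 3.2.* The algorithm is defined only if $x_n,w_n,z_n\in D$, and this is understood whenever we speak of a sequence it generates. The literal setting of [1] is $D=C$, where the requirement is tacit. For $D=\mathbb M$ it is automatic. Our formulation covers both readings.

We first study Step 3 on its own. The *step* from $w\in D$ with size $\lambda>0$ consists of

$$q=\exp_w(-\lambda F(w)),\quad y=P_Cq,\quad v=\lambda\bigl(P_{y,w}F(w)-F(y)\bigr),\quad z=\exp_yv.$$

Put $r=d(w,y)$ and $h=d(w,q)=\lambda\|F(w)\|$, and note that $\|v\|\le L\lambda r$. A subscript $n$ refers to the step from $w_n$ with size $\lambda_n$. The first part of the next lemma is Tseng's estimate [20] with a curvature error.

**Lemma 3.1.** *Let Assumption 3.1 hold.*

(i) *If $p\in VI(C,F)$ and $p,q,w,y,z$ lie in an open ball of radius $R$ with sectional curvature at least $-\kappa$, then*

$$d^2(z,p)\le d^2(w,p)-r^2+\|v\|^2+E,\qquad E=4\kappa R\bigl(R\|v\|^2+rh(r+h)\bigr).\tag{3.5}$$

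(ii) *If, along a sequence of steps, $\lambda$ is bounded, $w\to x$ and $r/\lambda\to0$, then $z\to x$ and $x\in VI(C,F)$.*

*Proof.* By Lemma 2.1(ii), $\log_yq=\log_yw-v-\lambda F(y)+e$ with $\|e\|\le\kappa rh(r+h)$. Thus (2.3) reads

$$\langle\log_yw-v+e,\log_yx'\rangle\le\lambda\langle F(y),\log_yx'\rangle\qquad\forall x'\in C.\tag{3.6}$$

(i) For $x'=p$, the right side is nonpositive by pseudomonotonicity. Hence $\langle\log_yw-v,\log_yp\rangle\le2R\|e\|$. Lemma 2.1(i) and (2.1) give

$$\begin{aligned}d^2(z,p)-d^2(w,p)&\le\|v-\log_yp\|^2-\|\log_yw-\log_yp\|^2+4\kappa R^2\|v\|^2\\&=\|v\|^2-r^2+2\langle\log_yw-v,\log_yp\rangle+4\kappa R^2\|v\|^2,\end{aligned}$$

and (3.5) follows.

(ii) Since $r\to0$ and $\|v\|=O(r)$, we have $y,z\to x$, so $x\in C$. All the steps lie in one ball, so for fixed $x'$ the left side of (3.6) is $O(r)$. Dividing by $\lambda$ and passing to the limit gives $\langle F(x),\log_xx'\rangle\ge0$. ∎

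**Lemma 3.2.** *Under Assumption 3.1, $\Omega$ is closed and convex, and exactly one point $p\in\Omega$ satisfies $p=P_\Omega f(p)$. For every $x\in\Omega$,*

$$d^2(f(x),p)-d^2(x,p)-d^2(f(x),x)\le-2(1-k)\,d^2(x,p).\tag{3.7}$$

*Proof.* Closedness follows from continuity. For convexity we adapt the usual argument for quasi-nonexpansive maps. Let $p_0,p_1\in\Omega$ and $m=(1-t)p_0\oplus tp_1\in C$. By (2.2), every $x\in\mathbb M$ satisfies

$$d^2(x,m)\le(1-t)\bigl[d^2(x,p_0)-d^2(m,p_0)\bigr]+t\bigl[d^2(x,p_1)-d^2(m,p_1)\bigr].\tag{3.8}$$

Taking $x=Tm$ gives $Tm=m$. Next take the step from $w=m$ and let $\lambda\to0$. Then $r\le h=O(\lambda)$ and $\|v\|=O(\lambda^2)$. So (3.5) and (3.8) with $x=z$ give $0\le-r^2+O(\lambda^3)$. Thus $r/\lambda\to0$, and $m\in\Omega$ by Lemma 3.1(ii).

Banach's theorem, applied to $P_\Omega f$ on $\Omega$, now gives $p$. By (2.1), the left side of (3.7) is at most

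$$2\langle\log_pf(x),\log_px\rangle-2d^2(x,p).$$

Moreover, $\|\log_pf(x)-\log_pf(p)\|\le k\,d(x,p)$ by (2.1), and $\langle\log_pf(p),\log_px\rangle\le0$ by (2.3). This proves (3.7). ∎

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, the sequence $\{\alpha_n\}$ of Algorithm 3.1 has a positive limit. For fixed $p\in\Omega$ and all large $n$,*

$$d^2(z_n,p)\le d^2(w_n,p)-\tfrac12(1-\mu^2)r_n^2+o(\beta_n).\tag{3.9}$$

*Proof.* By (3.4), $\alpha_n\ge\min\{\alpha_1,\mu/L\}$, and $\alpha_n+\sum_{j\ge n}\eta_j$ is nonincreasing. Hence $\alpha_n$ has a positive limit, and

$$\|v_n\|\le\mu\frac{\alpha_n}{\alpha_{n+1}}r_n=(\mu+o(1))r_n.\tag{3.10}$$

If $\mathbb M$ is flat, then $E=0$ in (3.5) and we are done.

Suppose $\mathbb M$ is not flat. The points $w_n$ and $q_n$ are within $\rho_n$ of $x_1$, and so is $y_n$ because $x_1\in C$. For large $n$ we have $\|v_n\|\le r_n\le2\rho_n$. Therefore (3.5) applies in $B(x_1,R)$, where $R=\max\{R_n,R_*\}$ and $R_*=1+d(x_1,p)$. The cap (3.1) gives

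$$\lambda_nR^3\kappa(R)\le\frac{R_*^3\kappa(R_*)}{\kappa(1)}\,\beta_n^{1/3},\qquad\lambda_n\le\frac{\beta_n^{1/3}}{\kappa(1)}.$$

Since $\|v_n\|\le L\lambda_nr_n$ and $h_n\le\lambda_nR/\alpha_n$, we obtain, with constants independent of $n$,

$$E=O\bigl(\lambda_nR^3\kappa(R)\,(r_n^2+\lambda_nr_n)\bigr)=O\bigl(\beta_n^{1/3}r_n^2+\beta_n^{2/3}r_n\bigr)=O\bigl(\beta_n^{1/6}(r_n^2+\beta_n)\bigr).$$

The last step uses $2\beta_n^{1/2}r_n\le r_n^2+\beta_n$. Now (3.5) and (3.10) give (3.9). ∎

**Theorem 3.1.** *Let $\mathbb M$ be a finite-dimensional Hadamard manifold, and let Assumptions 3.1 and 3.2 hold. Every sequence $\{x_n\}$ generated by Algorithm 3.1 converges to the unique $p\in\Omega$ with $p=P_\Omega f(p)$. In particular, if $\mathbb M$ is flat, this holds for the uncapped algorithm of [1].*

*Proof.* Put $a_n=d(x_n,p)$ and $g_n=r_n^2+d^2(z_n,Tz_n)$. We have $d(Tz_n,p)\le d(z_n,p)$ and $d(w_n,x_n)\le\epsilon_n=o(\beta_n)$. So (2.2), (3.9) and (D3) give $c>0$ and $0\le\tau_n\to0$ such that, for large $n$,

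$$d^2(u_n,p)\le d^2(z_n,p)-\delta_n(1-\delta_n)d^2(z_n,Tz_n)\le a_n^2-2cg_n+\beta_n\tau_n(1+a_n).$$

Applying (2.2) to $x_{n+1}$ then yields, for large $n$,

$$a_{n+1}^2-a_n^2+cg_n\le\beta_n\Phi_n,\tag{3.11}$$

where

$$\Phi_n=d^2(f(x_n),p)-a_n^2-(1-\beta_n)d^2(f(x_n),u_n)+\tau_n(1+a_n).$$

*Boundedness.* Since $k^2<k$, there is a constant $K$ such that, for large $n$,

$$\Phi_n\le\bigl(ka_n+d(f(p),p)\bigr)^2-a_n^2+1+a_n\le(1-k)(K-a_n^2).$$

By (3.11), $a_{n+1}^2\le\max\{a_n^2,K\}$ for large $n$. Hence $\{x_n\}$ is bounded. Then so is $\{R_n\}$, and $\lambda_n\ge c'\beta_n^{1/3}$ for some $c'>0$.

*Convergence.* Fix $\varepsilon>0$. We claim that, for all large $n$,

$$a_{n+1}^2\le\max\{\varepsilon,\ a_n^2-(1-k)\varepsilon\beta_n\}.\tag{3.12}$$

Otherwise (3.12) fails along a subsequence, on which we may assume $x_n\to x$. Along it, (3.11) gives

$$cg_n\le\beta_n\bigl(\Phi_n+(1-k)\varepsilon\bigr).\tag{3.13}$$

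As $\Phi_n$ is bounded above, $g_n=O(\beta_n)$. Thus $d(z_n,Tz_n)\to0$ and $r_n/\lambda_n=O(\beta_n^{1/6})\to0$. By Lemma 3.1(ii), $z_n\to x\in VI(C,F)$. Consequently $Tx=x$, and $u_n,x_{n+1}\to x$ by (3.3). So $x\in\Omega$, and $d^2(x,p)=\lim a_{n+1}^2\ge\varepsilon$. Now (3.7) gives $\lim\Phi_n\le-2(1-k)\varepsilon$. The right side of (3.13) is therefore eventually negative, which is impossible. This proves (3.12).

Since $\sum\beta_n=\infty$, (3.12) forces $a_n^2$ to enter $[0,\varepsilon]$ and stay there. As $\varepsilon$ was arbitrary, $x_n\to p$. ∎

## 4. Examples

The first example refutes [1, Theorem 3.1] in its literal setting: $T$ and $f$ map $C$ into itself, and all of $x_n,w_n,y_n,z_n,u_n$ lie in $C$.

**Example 4.1.** *On every nonflat $\mathbb M$ there are data and parameters satisfying Assumptions 3.1 and 3.2, with $D=C$ compact and $F$ strongly monotone, for which the uncapped algorithm generates a constant sequence outside $\Omega$.*

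We find one step that moves away from the solution, and then choose $T$ to undo it.

*The base point.* Suppose $H_q(x)=I$ for all $x,q$. Then each field $X(x)=\log_xq$ satisfies $\nabla_\xi X=-\xi$, so the curvature tensor satisfies $\operatorname{Rm}(\cdot,\cdot)X=0$. The vectors $\log_xq$ fill $T_x\mathbb M$, so $\mathbb M$ would be flat.

Hence there are $p\ne q_0$ with $H:=H_{q_0}(p)\ne I$. Put $\nu=-\log_pq_0$ and $e_1=\nu/\|\nu\|$. By Proposition 2.2, $He_1=e_1$, and $He_2=\zeta e_2$ for some unit vector $e_2\perp e_1$ and some $\zeta>1$. We use normal coordinates at $p$, so that $p=0$ and $d(x,p)=|x|$. Let $x^{(1)},x^{(2)}$ be the coordinates along $e_1,e_2$.

*The problem.* Fix $\mu\in(0,1)$, and let $c=\mu/3$ and $0<\varepsilon<c$. Define

$$Ax=\varepsilon x+c\bigl((x^{(1)}-x^{(2)})e_1+x^{(1)}e_2\bigr),\qquad F(x)=\nu+Ax,\qquad g(x)=\tfrac\varepsilon2|x|^2-\nu\cdot x.$$

Then $\|A\|\le\varepsilon+2c<\mu$ and $Ax\cdot x\ge\varepsilon|x|^2$. The Christoffel symbols vanish at $0$, so $\nabla F(0)=A$ and $\operatorname{Hess}g(0)=\varepsilon I$. On a small closed ball $B$ about $0$, therefore, $g$ is convex, $\|\nabla F\|\le\mu$, and $\langle\nabla_\xi F,\xi\rangle\ge\frac\varepsilon2\|\xi\|^2$. Thus $F$ is $\mu$-Lipschitz and strongly monotone, hence pseudomonotone, on $B$.

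Let $C=\{x\in B:g(x)\le0\}$. Since $\nu\cdot x\ge0$ on $C$, the point $0$ solves (1.1). By strong monotonicity it is the only solution.

*The step with $\lambda=1$.* Put $\Psi(y,w)=\log_y\exp_w(-F(w))$. By (2.3) and the convexity of $g$, a point $y\in B$ equals $P_C\exp_w(-F(w))$ whenever

$$\Psi(y,w)=\tau\operatorname{grad}g(y),\qquad g(y)=0,\qquad\tau>0.\tag{4.1}$$

These conditions hold at $(y,\tau,w)=(0,1,0)$. There $\partial_y\Psi=-H$, and differentiating $\Psi(w,w)=-F(w)$ gives $\partial_w\Psi=H-A$. The linearization of (4.1) is thus

$$(H+\varepsilon I)\dot y-\dot\tau\nu=(H-A)\dot w,\qquad\nu\cdot\dot y=0.\tag{4.2}$$

It determines $(\dot y,\dot\tau)$ uniquely, because $H+\varepsilon I$ is positive definite. By the implicit function theorem, $y$ is a smooth function of $w$ near $0$. So are $z$ and its reflection $b=\exp_w(-\log_wz)$ through $w$. All three vanish at $w=0$, where

$$\dot z=\dot y+A(\dot w-\dot y),\qquad\dot b=2\dot w-\dot z.$$

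Take $\dot w=\sigma e_1+e_2$ with $\sigma>0$. Then (4.2) gives $\dot y=\frac{\zeta-\varepsilon-c\sigma}{\zeta+\varepsilon}e_2$, so as $\varepsilon\to0$,

$$\dot z\to c\sigma\Bigl(1-\frac c\zeta\Bigr)e_1+\Bigl(1+c\sigma\Bigl(1-\frac1\zeta\Bigr)\Bigr)e_2.$$

The limiting lengths of $\dot z$ and $\dot b$ are $1\pm c(1-1/\zeta)\sigma+O(\sigma^2)$ respectively, while $|\dot w|=1+O(\sigma^2)$. Fix $\sigma$ small, and then $\varepsilon$ small, so that $|\dot b|<|\dot w|<|\dot z|$ and all three vectors have positive first coordinate. For $w=t\dot w$ with $t>0$ small, the points $w,z,b$ then lie in $B\cap\{g<0\}\subset C$, and

$$0<d(b,p)<d(w,p)<d(z,p).\tag{4.3}$$

This already contradicts [1, Lemma 3.2].

*The constant sequence.* Define

$$f\equiv w,\qquad Tx=\min\{|x|,|b|\}\,\frac b{|b|}.$$

The map $T$ takes values in the geodesic segment from $0$ to $b$, which lies in $C$. It is nonexpansive, since $d(Tx,Tx')\le\bigl||x|-|x'|\bigr|\le d(x,x')$. Also $T0=0$, so $\Omega=\{0\}$, and $Tz=b$ by (4.3).

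Take $x_0=x_1=w$, $\alpha_1=1$, $\eta_n=0$, $\delta_n=\frac12$, and any admissible $\beta_n,\epsilon_n,\theta_n$. Since $F$ is $\mu$-Lipschitz, $\alpha_n\equiv1$. If $x_{n-1}=x_n=w$, then $w_n=w$ and $z_n=z$. The point $u_n$ is the midpoint of $z$ and $b$, which is $w$, so $x_{n+1}=w$. Hence $x_n\equiv w\notin\Omega$. The stopping test of [1] requires $y_n=w_n$, and is never met because $g(y)=0>g(w)$. ∎

Theorem 3.1 and Example 4.1 together settle the published statement.

**Corollary 4.1.** *On a finite-dimensional Hadamard manifold $\mathbb M$, the conclusion of [1, Theorem 3.1] holds for all admissible data and parameters if and only if $\mathbb M$ is flat.*

The second example has globally defined data. It explains why the cap tends to zero.

**Example 4.2.** *In the hyperbolic plane there is a problem satisfying Assumption 3.1, with $D=\mathbb M$, $T=I$ and $F$ pseudomonotone on all of $\mathbb M$, that has the following property. Under Assumption 3.2, if (3.1) is replaced by any stepsizes $\lambda_n\to\alpha\in(0,\infty)$, then $\{x_n\}$ does not converge to $p=P_\Omega f(p)$.*

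Use the half-plane $\{(s,t):t>0\}$ with metric $(ds^2+dt^2)/t^2$, and let

$$C=\{s\ge0\},\qquad F=t\,\partial_s,\qquad f\equiv b=(3/5,4/5).$$

We have $\nabla_\xi F=\langle\xi,F\rangle\,t\partial_t$, so $F$ is $1$-Lipschitz. Geodesics are vertical lines or semicircles centered on $\{t=0\}$, so $\langle F(x),\log_xx'\rangle$ has the sign of $s(x')-s(x)$. Hence $F$ is pseudomonotone and $\Omega=\{s=0\}$. Moreover $p=(0,1)$, and $\log_pb=(\ell,0)$ with $\ell>0$.

For $w=(s,t)$ near $p$ and $\lambda$ near $\alpha$, the point $q=(s-t\tanh\lambda,\ t/\cosh\lambda)$ lies outside $C$. Its projection is

$$y=\Bigl(0,\sqrt{t^2-2st\tanh\lambda+s^2}\Bigr)=(0,\ t-s\tanh\lambda)+O(s^2).$$

Also $v=\lambda\nabla_{\log_yw}F+O(s^2)=(0,\lambda s)+O(s^2)$. Therefore, uniformly for such $w$ and $\lambda$,

$$z=\bigl(0,\ t+(\lambda-\tanh\lambda)s\bigr)+O(s^2).\tag{4.4}$$

Suppose that $x_n=(s_n,t_n)\to p$, and put $\gamma=\alpha-\tanh\alpha>0$. Then $w_n=x_n+o(\beta_n)$, $z_n\to p$, and

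$$x_{n+1}=\exp_{z_n}(\beta_n\log_{z_n}b)=z_n+(\ell\beta_n,0)+o(\beta_n).$$

With (4.4), this gives

$$s_{n+1}=\ell\beta_n+o(|s_n|+\beta_n),\qquad t_{n+1}-t_n=\gamma s_n+o(|s_n|+\beta_n).$$

Let $S_N=\sum_{n\le N}\beta_n\to\infty$. The first relation gives $|s_{n+1}|\le\frac12|s_n|+2\ell\beta_n$ for large $n$, so $\sum_{n\le N}|s_n|=O(S_N)$. The error terms therefore sum to $o(S_N)$. Summing the first relation gives $\sum_{n\le N}s_n=(\ell+o(1))S_N$. Summing the second then gives $t_{N+1}=(\gamma\ell+o(1))S_N\to\infty$, a contradiction. ∎

## 5. Conclusion

The convergence theorem of [1] is true exactly on the flat Hadamard manifolds. There it follows from Tseng's estimate and the single inequality (3.11). On every other finite-dimensional Hadamard manifold, the same argument gives the intended limit once the stepsize is capped as in (3.1). The price is that local curvature bounds must be known and that the stepsizes tend to zero. By Example 4.2, no stepsize rule with a positive limit can give the theorem in general while the other steps are kept.
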